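# Short Proofs for Private Decision Lists and Private Winnow

Claude

*Autonomous unpublished manuscript*

## Abstract

Bun and Fang (2026) gave efficient differentially private learners for decision lists in the PAC model and for large-margin halfspaces in the online model. We give short, self-contained proofs of both results. Each starts from an exact formula for the probability of an outcome. For decision lists, the AM–GM inequality replaces the martingale argument, and no uniform convergence theorem is needed. For halfspaces, a variant of their algorithm is analyzed by one likelihood ratio and one potential function. It satisfies pure differential privacy and has a smaller mistake bound.

## 1 Introduction

A learning algorithm is differentially private (Dwork et al., 2006) if replacing one training example has little effect on its output distribution. Bun and Fang (2026) showed that two classical algorithms have efficient private counterparts: the decision list learner of Rivest (1987) and the Winnow algorithm of Littlestone (1988). We reprove both of their main theorems. The only outside facts used are the AM–GM inequality and Hoeffding's bounds.

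### 1.1 Privately PAC Learning Decision Lists

A decision list tests features from a set $\mathcal F$ in a fixed order and returns the bit attached to the first one that holds. A PAC learner sees independent examples labeled by an unknown list. It must output a hypothesis of error at most $\alpha$, except with probability $\beta$.

**Theorem 1 (Informal statement of Theorem 6).** *For $\varepsilon\le1$, decision lists over $M$ features have a polynomial-time $(\varepsilon,\delta)$-differentially private PAC learner with sample complexity*
$$O\!\left(\frac{(M\log(2M)+\log(1/\beta))\log(2/\delta)}{\alpha\varepsilon}\right).$$

This implies Theorem 1 of Bun and Fang. We also recover their explicit constants (Appendix A.3).

**Techniques.** The algorithm is theirs: choose each rule by the Exponential Mechanism (McSherry and Talwar, 2007). Their privacy proof follows Gupta et al. (2010) and Kaplan et al. (2019). It bounds the privacy loss by a sum of conditional probabilities and controls that sum with a tail bound for an adaptive coin-tossing process. Their accuracy proof combines an induction, a utility bound for each selection, and the VC theorem.

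We instead let the penalty $u$ for misclassifying one example vary continuously. Every normalizing constant in the algorithm is affine in $u$. AM–GM therefore bounds the output distribution in terms of the distributions at $u=1$, where the example is ignored, and at $u=1/2$. The inequality multiplies across iterations without loss, so the number of iterations never appears. For accuracy, all normalizing constants are at least $1$, and the Occam argument of Blumer et al. (1987) applies directly.

### 1.2 Private Online Learning of Halfspaces via Winnow

An online learner publishes a hypothesis in each of $T$ rounds, before it sees that round's label. The whole sequence of hypotheses must be private. The adversary is oblivious, meaning that it fixes the examples in advance.

**Theorem 2 (Informal statement of Theorem 9).** *For $\varepsilon\le1$, halfspaces over $\{-1,1\}^d$ with margin $\rho$ have a polynomial-time $(\varepsilon,0)$-differentially private online learner whose number of mistakes is, with probability at least $1-\beta$,*
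$$O\!\left(\frac{\log^2(2d)\,\log(2T/\beta)}{\varepsilon\rho^5}\right).$$

This implies Theorem 2 of Bun and Fang, including its quantitative form, which gives $(\varepsilon,\delta)$-privacy and
$$\tilde O\big(\log^3 d\,\log^{5/2}(T/\beta)\log^2(1/\delta)/(\varepsilon^4\rho^6)\big)$$
mistakes. Our learner is a variant of their DP-Winnow. Like theirs, it outputs halfspaces.

**Techniques.** We keep their plan. Maintain hidden Winnow weights, publish a vote of a few coordinates sampled from them, and resample when enough mistakes have accumulated. Three changes shorten the analysis.

First, the hidden weights are updated on every mistake, rather than once per resampling. The number of resamplings is then independent of the learning rate, so the learning rate can be lowered until privacy follows from multiplying likelihood ratios. Advanced composition is unnecessary, and the parameters no longer depend on one another circularly.

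Second, resampling is triggered by coins whose probabilities telescope. This replaces the privacy and accuracy theorems of the Sparse Vector technique with a one-line identity.

Third, the usual Winnow potential is applied to the private algorithm itself. This removes the auxiliary algorithm ConfidentWinnow and the simulation relating the two.

**Related Work.** Samples from multiplicative weights were viewed as instances of the Exponential Mechanism by Gaboardi et al. (2014). Asi et al. (2023) combined such samples with Sparse Vector to learn from experts in the realizable setting. One could apply their theorem with an expert for every vote of $O(\log T/\rho^2)$ literals, but the resulting learner is not efficient. Li and Ye (2026) extend their approach to small losses and, like us, charge a changed example to only one stopping decision.

Our stopping rule is not new. It has the distribution of AboveThreshold with Gumbel noise, for which Durfee (2023, Lemma 3.3) gave the closed form. He also gave a sequential implementation.

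Other analyses of algorithms that discard examples after using them rely on interactive simulation (Cohen et al., 2023) or on one-sided privacy and subsampling (Ghazi et al., 2024). The easy direction of our decision list privacy proof, inequality (5), parallels that of Gupta et al. The step from (6) to (7) is the usual conversion from Rényi to approximate privacy (Mironov, 2017). We have not seen the interpolation inequality (6) elsewhere.

## 2 Preliminaries

Logarithms are natural, $\varepsilon>0$, and $\alpha,\beta,\delta\in(0,1)$. Running times count feature evaluations and operations on real numbers.

**Decision Lists.** Let $\mathcal F$ be a set of $M\ge1$ features $f:\mathcal X\to\{0,1\}$, and let $\top$ be an additional feature that is always $1$. A *rule* is a pair $(f,b)$ of a feature and a bit. A *list* is a sequence of rules with distinct features, the last of which is $\top$. Its value at $x$ is the bit of the first rule with $f(x)=1$. Forbidding repeated features loses no generality. The set $H$ of lists satisfies
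$$|H|=\sum_{r=0}^M\frac{2^{r+1}M!}{(M-r)!}\le 2^{M+2}M!.\tag{1}$$

**Large-Margin Halfspaces.** A sequence of examples $(x_t,y_t)\in\{-1,1\}^d\times\{-1,1\}$ has *margin* $\rho\in(0,1]$ if some $v$ with $\|v\|_1=1$ satisfies $y_t\langle v,x_t\rangle\ge\rho$ for all $t$. Put
$$z_t=y_t\,(x_t,-x_t)\in\{-1,1\}^{2d}.$$
The positive and negative parts of $v$ form a probability vector $p\in\mathbb R^{2d}$ with $\langle p,z_t\rangle\ge\rho$. A vector $w\in\mathbb R^{2d}$ represents the halfspace $x\mapsto\operatorname{sgn}\langle w,(x,-x)\rangle$. We say that it makes a *mistake* if $\langle w,z_t\rangle\le0$, so ties count against the learner.

**Standard Inequalities.** Weighted AM–GM states that $\big(\frac{ka+b}{k+1}\big)^{k+1}\ge a^kb$ for real $a,b,k>0$. Hoeffding's lemma states that $\log\mathbb E e^{\eta X}\le\eta\,\mathbb EX+\eta^2c^2/2$ whenever $|X|\le c$. Hoeffding's inequality states that a sum of $m$ independent $\pm1$ variables, each of mean $\mu>0$, is nonpositive with probability at most $e^{-m\mu^2/2}$ (Hoeffding, 1963).

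## 3 Private PAC Learner for Decision Lists

**Definition 3.** An algorithm $L$ is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr[L(S)\in R]\le e^\varepsilon\Pr[L(S')\in R]+\delta$$
for every set $R$ of outputs, whenever $S'$ is obtained from $S$ by replacing one example. The labels in $S$ and $S'$ may be arbitrary.

**Definition 4.** An algorithm is an *$(\alpha,\beta)$-PAC learner* with $n$ examples if the following holds for every distribution $\mathcal D$ and target $h^*\in H$. Given $n$ independent draws from $\mathcal D$ labeled by $h^*$, it returns, with probability at least $1-\beta$, a hypothesis $h$ with $\Pr_{x\sim\mathcal D}[h(x)\ne h^*(x)]\le\alpha$.

### 3.1 Algorithm Overview

We use the learner of Bun and Fang, run until it selects $\top$.

> **Algorithm 1: DP-GreedyCover**
>
> **Input:** a sample $S$ and a penalty $\lambda\in(0,1)$.
>
> 1. Start with no rules and with every example uncovered.
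> 2. Give each rule $(f,b)$ whose feature is unused the weight $\lambda^{q}$, where $q$ is the number of uncovered examples $(x,y)$ with $f(x)=1$ and $y\ne b$.
> 3. Draw a rule $(f,b)$ with probability proportional to its weight and append it. Mark all examples with $f(x)=1$ as covered.
> 4. If $f=\top$, return the list. Otherwise go to step 2.

Let $\operatorname{err}_S(h)$ be the number of examples in $S$ that $h$ misclassifies.

**Proposition 5.** *Let $h\in H$ have $r$ rules, and let $Z_i$ be the total weight in step 2 after the first $i-1$ of them have been chosen. Then*
$$\Pr[\text{the output is }h]=\frac{\lambda^{\operatorname{err}_S(h)}}{Z_1\cdots Z_r}.$$
*If $S$ is labeled by some $h^*\in H$, then every $Z_i\ge1$.*

*Proof.* Multiply the probabilities of the $r$ draws. An example can contribute to the numerator only through the first rule that covers it. It contributes a factor $\lambda$ exactly when that rule, and hence $h$, misclassifies it.

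For the second claim, take the first rule $(f,b)$ of $h^*$ whose feature is unused. One exists because $\top$ is unused. All used features vanish on uncovered examples, so every uncovered example with $f(x)=1$ has label $b$. This rule therefore has weight $1$. ∎

### 3.2 Algorithm Analysis

**Theorem 6.** *Let $k=\log(4/\delta)/\varepsilon$ and $\lambda=1-\frac1{2k+2}$. Algorithm 1 is $(\varepsilon,\delta)$-differentially private, runs in time $O(M^2n)$, and is an $(\alpha,\beta)$-PAC learner whenever*
$$n\ge n_0:=\frac2\alpha\left(1+\frac{\log(4/\delta)}{\varepsilon}\right)\log\frac{|H|}{\beta}.$$

Appendix A contains the proof and the comparison with the sample bound of Bun and Fang.

## 4 Differentially Private Winnow for Online Learning Halfspaces

**Definition 7.** An online learner is *$(\varepsilon,\delta)$-differentially private against an oblivious adversary* if the map from its $T$ examples to its $T$ published hypotheses satisfies Definition 3.

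### 4.1 LazyWinnow

Define, in this order,
$$\Lambda=\frac{3T^2}{\beta},\quad m=\left\lceil\frac{8\log\Lambda}{\rho^2}\right\rceil,\quad K=\left\lfloor\frac{24\log(2d)}{\rho^2}\right\rfloor+1,\quad B=\left\lceil\frac{\rho mK}{\varepsilon}\right\rceil,\quad \eta=\frac{\rho}{6B}.$$
The algorithm runs for at most $K$ epochs. Each epoch uses one vote of $m$ coordinates and should last for between $B$ and $3B$ mistakes.

> **Algorithm 2: LazyWinnow**
>
> Set $s\gets0\in\mathbb R^{2d}$. In each of up to $K$ epochs:
>
> 1. Let $w$ be the probability vector with $w_j\propto e^{\eta s_j}$. Draw $m$ independent indices from $w$, and let $\tilde w$ be their empirical distribution. Set $c\gets0$ and $A\gets\Lambda^2$.
> 2. In the next round $t$, publish $\tilde w$ and observe $z_t$. If $\langle\tilde w,z_t\rangle\le0$, set $s\gets s+z_t$ and $c\gets c+1$.
> 3. Set $a\gets\Lambda^{c/B}$ and then $A\gets A+a$. Toss a coin with heads probability $a/A$. On tails go to step 2. On heads end the epoch.
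>
> Stop after the toss of round $T$. If all $K$ epochs end earlier, publish the last $\tilde w$ in all remaining rounds.

Fix the input, the starting round of an epoch, and its vector $\tilde w$. Let $a_i,A_i$ be the values of $a,A$ at the epoch's $i$th toss, should it last that long, and let $A_0=\Lambda^2$. These numbers do not depend on the coins. The $i$th toss is tails with probability $A_{i-1}/A_i$, so by telescoping,
$$\Pr[\text{first $\ell$ tosses are tails}]=\frac{A_0}{A_\ell},\qquad \Pr[\text{first heads is toss }\ell]=\frac{A_0\,a_\ell}{A_{\ell-1}A_\ell}.\tag{2}$$

#### 4.1.1 Privacy Analysis

**Theorem 8.** *Algorithm 2 is $(\varepsilon,0)$-differentially private against an oblivious adversary.*

The proof, in Appendix B, compares the probability of one run on two inputs, factor by factor.

#### 4.1.2 Regret Analysis

**Theorem 9.** *Algorithm 2 is $(\varepsilon,0)$-differentially private and takes time $O(d+m\log(2d))$ per round. On any fixed sequence with margin $\rho$, with probability at least $1-\beta$, its number of mistakes is at most*
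$$\frac{24B\log(2d)}{\rho^2}=O\!\left(\frac{\log(2d)}{\rho^2}+\frac{\log^2(2d)\log(2T/\beta)}{\varepsilon\rho^5}\right).$$

Call an epoch *good* if it has the following three properties.

1. **Mistakes have small margin.** Every mistake in the epoch satisfies $\langle w,z_t\rangle\le\rho/2$, where $w$ is the vector from step 1.
2. **It does not end late.** It contains at most $3B$ mistakes.
3. **It does not end early.** If it ends on heads, it contains at least $B$ mistakes.

**Lemma 10.** *On any fixed input, with probability at least $1-\beta$, all epochs are good.*

This is a union bound, given in Appendix C.

*Proof of Theorem 9.* Privacy is Theorem 8, and the running time is immediate. Suppose that all epochs are good, and let $N$ be the total number of mistakes they contain. The potential $\Phi=\log\sum_je^{\eta s_j}$ starts at $\log(2d)$.

An epoch with $c$ mistakes adds to $s$ a vector $g$ with $\|g\|_\infty\le c$. Property 1 gives $\langle w,g\rangle\le c\rho/2$, and property 2 gives $\eta c\le\rho/2$. By Hoeffding's lemma, the epoch increases $\Phi$ by
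$$\log\sum_jw_je^{\eta g_j}\le\frac{\eta c\rho}{2}+\frac{\eta^2c^2}{2}\le\frac34\eta\rho c .$$
Since $p$ is a probability vector, at the end of the run we have
$$\eta\rho N\le\eta\langle p,s\rangle\le\eta\max_js_j\le\Phi\le\log(2d)+\frac34\eta\rho N.$$
Hence
$$N\le\frac{4\log(2d)}{\eta\rho}=\frac{24B\log(2d)}{\rho^2}<KB.\tag{3}$$
By (3) and property 3, fewer than $K$ epochs end on heads. The epochs therefore cover all $T$ rounds, and $N$ counts every mistake. ∎

### 4.2 Application: Privately Learning Decision Lists

A decision list of length $r$ whose bits alternate at most $D$ times is a halfspace of margin $\Omega(r^{-D})$ in its $\pm1$-valued features and one constant coordinate (Blum and Singh, 1990; Dhagat and Hellerstein, 1994; Valiant, 1999). As in Bun and Fang, this gives an online learner for such lists. For $\varepsilon\le1$, Theorem 9 with $d=M+1$ bounds its mistakes by $O(r^{5D}\log^2(2M)\log(2T/\beta)/\varepsilon)$, with probability at least $1-\beta$.

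## Appendix A. Proof of Theorem 6

The algorithm has at most $M+1$ iterations, each taking time $O(Mn)$.

### A.1 Privacy Analysis

Let $S'$ be obtained from $S$ by replacing the example $z$ with $z'$. For $u\in(0,1]$, let $P_u$ be the output distribution on $S$ when $z$ contributes a factor $u$, instead of $\lambda$, to the weights in step 2. All other examples keep the penalty $\lambda$. Define $P'_u$ likewise from $S'$ and $z'$. The actual output distributions are $P_\lambda$ and $P'_\lambda$. An example with penalty $1$ has no effect, so $P_1=P'_1$.

Fix $h\in H$. Multiplying the probabilities of the draws as in Proposition 5 gives
$$P_u(h)=\frac{C\,u^{\sigma}}{\prod_iZ_i(u)},\tag{4}$$
where $C>0$ does not depend on $u$, and $\sigma\in\{0,1\}$ indicates whether $h$ misclassifies $z$. Each weight contains at most one factor $u$. Thus each $Z_i(u)$ is a positive, nondecreasing, affine function of $u$. The same holds for $P'_u$, and monotonicity gives
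$$P_1(h)=P'_1(h)\le P'_\lambda(h)/\lambda.\tag{5}$$

Since $\lambda=\frac{k\cdot1+1/2}{k+1}$ and $Z_i$ is affine, AM–GM gives $Z_i(\lambda)^{k+1}\ge Z_i(1)^kZ_i(1/2)$. Multiplying over $i$ and using (4),
$$P_\lambda(h)^{k+1}\le\left(\frac{C}{\prod_iZ_i(1)}\right)^{k}\frac{C}{\prod_iZ_i(1/2)}\le P_1(h)^k\cdot2P_{1/2}(h).\tag{6}$$
If $P_\lambda(h)>\delta P_{1/2}(h)$, then (6) gives $P_\lambda(h)^k\le(2/\delta)P_1(h)^k$. So in either case,
$$P_\lambda(h)\le(2/\delta)^{1/k}P_1(h)+\delta P_{1/2}(h).\tag{7}$$
Finally, $1/\lambda=1+\frac1{2k+1}\le e^{1/(2k)}\le2^{1/k}$, and $(4/\delta)^{1/k}=e^\varepsilon$. Combining (5) and (7),
$$P_\lambda(h)\le e^\varepsilon P'_\lambda(h)+\delta P_{1/2}(h).$$
Since $P_{1/2}$ is a probability distribution, summing over any set of lists proves $(\varepsilon,\delta)$-privacy. ∎

### A.2 Utility Analysis

Fix a list $h$ whose error under $\mathcal D$ is $\theta>\alpha$. By Proposition 5 and the independence of the examples, the probability that the algorithm outputs $h$ is at most
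$$\mathbb E_S\,\lambda^{\operatorname{err}_S(h)}=\big(1-(1-\lambda)\theta\big)^n\le\exp\left(-\frac{\alpha n}{2k+2}\right)\le\frac{\beta}{|H|}.$$
Summing over all such $h$ completes the proof of Theorem 6. ∎

### A.3 Comparison of Constants

Bun and Fang state the sample bound $\max(n_1,n_2)$, where
$$n_1=\frac{64}{\alpha}\left(\mathrm{VC}(H)\log\frac{64}{\alpha}+\log\frac{16}{\beta}\right),\qquad n_2=\frac{8M\log(2M/\sqrt\beta)\,\big(2\log(1/\delta)+\frac32\big)}{\alpha\varepsilon}.$$
We check that $n_0\le\max(n_1,n_2)$ for all $\varepsilon\le4+7\log(1/\delta)$.

If $M\ge3$, then $4M!\le M^M$, so (1) gives $\log(|H|/\beta)\le M\log(2M/\sqrt\beta)$. Also $2(\varepsilon+\log(4/\delta))\le16\log(1/\delta)+12$. Hence $n_0\le n_2$.

If $M\le2$, then (1) gives $|H|\le32$ and $\log(|H|/\beta)\le3M\log(2M/\sqrt\beta)$. The two summands of $n_0$ are therefore at most $n_1/4$ and $3n_2/4$.

Their statement does not specify a range for $\varepsilon$. Their proof, however, uses $1+(e^\gamma-1)x\le e^{2\gamma x}$ for $x\in[0,1]$, with $\gamma=\varepsilon/(2\log(1/\delta)+3)$. This fails near $x=0$ once $\gamma\ge1.26$. The range above thus contains every $\varepsilon$ to which their argument applies. For larger $\varepsilon$, Theorem 6 still holds, but we do not claim that $n_0\le\max(n_1,n_2)$.

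## Appendix B. Proof of Theorem 8

A *transcript* records every sampled index and every coin toss. It determines the epoch boundaries and all published hypotheses. Its probability is a product of at most $mK$ factors $w_j$, one for each sampled index, and one factor of a form in (2) for each epoch.

Fix a transcript and two arbitrary inputs that differ only in round $t^*$. Because the hypotheses are fixed, each round other than $t^*$ is a mistake on both inputs or on neither.

- **Indices.** At all times, the two values of $s$ differ by at most $2$ in each coordinate. The numerator and denominator of $w_j$ each change by a factor of at most $e^{2\eta}$, so $w_j$ changes by a factor of at most $e^{4\eta}$.
- **Coins.** The counter $c$ restarts in each epoch. It can therefore differ only in the epoch containing $t^*$, if there is one, and there by at most $1$. In that epoch, each $a_i$ and $A_i$ changes by a factor of at most $\Lambda^{1/B}$, while $A_0$ is unchanged. Its factor (2) changes by at most $\Lambda^{3/B}$.

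We have $B\ge\rho mK/\varepsilon$. Also $\rho mK\ge16\log\Lambda$, since $\rho\le1$ and $K\ge2$. The logarithm of the ratio of the two transcript probabilities is therefore at most
$$4\eta mK+\frac{3\log\Lambda}{B}=\frac{2\rho mK}{3B}+\frac{3\log\Lambda}{B}\le\frac{2\varepsilon}{3}+\frac{3\varepsilon}{16}<\varepsilon.$$
Summing over transcripts proves the theorem. ∎

## Appendix C. Proof of Lemma 10

Condition on the run up to the start of an epoch. This fixes $w$, and the examples were fixed in advance. We bound the probability that each property fails.

1. For each $t$ with $\langle w,z_t\rangle>\rho/2$, Hoeffding's inequality gives $\Pr[\langle\tilde w,z_t\rangle\le0]\le e^{-m\rho^2/8}\le1/\Lambda$. So property 1 fails with probability at most $T/\Lambda$.
2. Condition also on $\tilde w$. Let $\ell$ be the first toss at which $c$ would equal $3B$. If there is none, property 2 holds. Otherwise, its failure requires the first $\ell$ tosses to be tails. By (2), this has probability $A_0/A_\ell\le A_0/a_\ell=1/\Lambda$.
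3. A toss made while $c<B$ is heads with probability $a/A\le\Lambda/\Lambda^2$. So property 3 fails with probability at most $T/\Lambda$.

The epoch thus fails to be good with probability at most $3T/\Lambda=\beta/T$. At most $T$ epochs are started, and a union bound completes the proof. ∎
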